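# On the existence of Cournot-Nash-Walras equilibria with nonconvex costs and technologies

Claude

*Autonomous unpublished manuscript*

**Abstract** Outrata, Ferris, Červinka and Outrata proved that an oligopoly trading one rare resource has a Cournot-Nash-Walras (CNW) equilibrium when all costs and technologies are convex. We extend this theorem to several resources and to nonconvex firms. The strategies are pure and globally optimal, and the markets clear exactly. Our condition is checked near an equilibrium of a convexified market. It asks the convex firms to be sufficiently price-responsive, and it is void when all firms are convex. For affine demand, the other firms may have arbitrary lower semicontinuous costs and compact production sets. For nonlinear demand, their problems must split into separated convex pieces, and a curvature term enters the condition. This term disappears in large nondegenerate replica markets, where all firms may be nonconvex. Examples show that the threshold is optimal and that the restriction on costs cannot be dropped for nonlinear demand.

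**Keywords** Cournot-Nash-Walras equilibrium · Existence · Nonconvex technology · Set-up costs · Shapley-Folkman lemma

## 1 Introduction and preliminaries

Following Flåm [3], Outrata, Ferris, Červinka and Outrata [12] studied firms that compete in quantities and trade a rare resource, such as emission permits, at a market-clearing price. Their main result [12, Theorem 1] gives a CNW equilibrium for smooth convex costs and technologies. They point out that for nonconvex technologies their argument yields only stationary points.

The literature offers several partial remedies. Rosen's theory of shared constraints [14] allows many resources but requires concave payoffs. Novshek [9, 10] and Bamon and Fraysse [1] obtain pure Cournot equilibria with nonconvex costs, but there is no resource market to clear. In the general equilibrium model of Novshek and Sonnenschein [11], some firms may randomize. Shapley-Folkman arguments lead to approximate equilibria, see Starr [16] and Liu, Oudjane and Wan [6]. Harks and Schwarz [4] characterize supporting prices in nonconvex resource allocation games through the absence of a duality gap.

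We give a condition for exact existence that does not require the underlying allocation problem to have zero duality gap. Suppose a firm raises its output by a jump. Once the markets have cleared again, prices have moved against it, and a price taker might wish to jump back. A Cournot firm, however, anticipated a fall of the product price before it jumped. If the realized price movement is no larger than the anticipated one, it has no reason to return. We measure the ratio of the two movements by a number $\ell$. Under two local hypotheses, we prove existence when
$$\ell+8\eta\le 1 ,$$
where $\eta$ accounts for the curvature of demand and vanishes for affine demand.

Several ingredients are borrowed. Freezing the slope of demand goes back to Murphy, Sherali and Soyster [8]. The function maximized in Lemma 3 is a localized, partly dualized version of the Cournot potential [7, 15]. The rounding step follows [16]. The anticipated price fall plays the role of the quadratic term in an augmented Lagrangian [13], and its stabilizing effect on entry is familiar from [9].

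Section 2 describes the model and its convexification, and Section 3 contains the existence theorem. Large markets are treated in Section 4 and sharpness in Section 5.

The Euclidean norm is denoted by $|\cdot|$, vector inequalities are componentwise, and $\nu=(1,0,\dots,0)$. Given a symmetric positive definite matrix $M$, we write $\|\theta\|^2=\theta^TM\theta$ and $\|u\|_*^2=u^TM^{-1}u$. We use the following facts.

**Proposition 1**

(i) *Let $A\subset\mathbb R$ be compact, $\chi:A\to\mathbb R$ upper semicontinuous and $\varphi:A\to\mathbb R^n$ continuous. The subdifferential of $\theta\mapsto\max_{z\in A}\{\langle\theta,\varphi(z)\rangle+\chi(z)\}$ is $\operatorname{conv}\varphi(Y)$, where $Y$ is the set of maximizers.*

(ii) *If $S_i\subset\mathbb R^n$, every point of $\sum_i\operatorname{conv}S_i$ is a sum of points $w_i\in\operatorname{conv}S_i$ with $w_i\in S_i$ for all but at most $n$ indices.*

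(iii) *If $U\subset \mathbb R^n$ is nonempty, convex and compact and $E:U\to\mathbb R^n$ is continuous, some $\hat\theta\in U$ satisfies $\langle E(\hat\theta),\theta-\hat\theta\rangle\ge0$ for all $\theta\in U$.*

(iv) *If $F-\frac12\|\cdot\|^2$ is convex on a convex set $U$ and $\theta'$ minimizes $F$ on $U$, then for all $\theta\in U$ and all $u$,*
$$F(\theta)\ge F(\theta')+\tfrac12\|\theta-\theta'\|^2,\qquad F(\theta)+\langle u,\theta-\theta'\rangle\ge F(\theta')-\tfrac12\|u\|_*^2 .$$

(v) *If $\chi$ is concave on an interval and $\chi(z)-\chi(y)\le\mathrm{const}\cdot(z-y)^2$ for all $z$ in it, then $y$ maximizes $\chi$.*

For (i)–(iii) see [5, Theorem D.4.4.2], [16] and [2, Corollary 2.2.5], respectively. Statements (iv) and (v) are elementary.

## 2 Problem formulation

There are $m$ firms and $k\ge1$ rare resources, available in amounts $\Xi\in\mathbb R^k$. Firm $i$ has an endowment $e_i$, produces $y_i$ and buys $x_i\in\mathbb R^k$. Given the resource prices $\pi$ and the outputs of its rivals, it solves
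$$\begin{array}{ll}\text{minimize}& c_i(y_i)+\langle\pi,x_i\rangle-p(T)y_i\\ \text{subject to}& y_i\in A_i,\quad q_i(y_i)\le x_i+e_i,\end{array}\tag{1}$$
where $T=\sum_jy_j$. Put $Q(y)=\sum_iq_i(y_i)$, $a_i=\min A_i$, $b_i=\max A_i$, $b=(b_1,\dots,b_m)$ and $\mathcal T=[\sum_i a_i,\sum_i b_i]$. We work with the following assumptions.

- **B1:** $A_i\subset\mathbb R_+$ is nonempty and compact, $c_i:A_i\to\mathbb R$ is lower semicontinuous, and $q_i:A_i\to\mathbb R^k$ is continuous.
- **B2:** $p$ is $C^2$ near $\mathcal T$, and $p'<0$ on $\mathcal T$.
- **B3:** $2p'(T)+zp''(T)\le0$ whenever $T\in\mathcal T$ and $0\le z\le\min\{T,\max_ib_i\}$.
- **B4:** $Q(\tilde y)<\Xi$ for some $\tilde y\in\prod_iA_i$.

*Remark 1* Assumptions A1–A7 of [12] imply B1–B4. There $\mathcal T\subset(0,\infty)$, $p$ is strictly convex and $Tp(T)$ is concave. Thus $2p'+zp''\le2p'+Tp''\le0$ for $0\le z\le T$. In particular $p'$ is nonpositive and strictly increasing, hence negative. B4 holds with $\tilde y_i=a_i$.

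**Definition 1** ([3, 12]) A triple $(\pi,y,x)$ is a *CNW equilibrium* if each $(y_i,x_i)$ solves (1) and
$$\pi\ge0,\qquad \Xi-\sum_i(e_i+x_i)\ge0,\qquad \Big\langle\pi,\Xi-\sum_i(e_i+x_i)\Big\rangle=0 .$$

For $\pi\ge0$, the cheapest way to produce $y_i$ is to buy $x_i=q_i(y_i)-e_i$. So $(\pi,y)$ extends to a CNW equilibrium if and only if each $y_i$ maximizes the *profit*
$$z\mapsto zp(T-y_i+z)-c_i(z)-\langle\pi,q_i(z)\rangle$$
over $A_i$, and
$$\pi\ge0,\qquad Q(y)\le\Xi,\qquad\langle\pi,\Xi-Q(y)\rangle=0.\tag{2}$$

Only the values of $p$ on $\mathcal T$ matter. We fix any $C^2$ extension of $p|_{\mathcal T}$ to $\mathbb R$ such that $-p'$ takes values in some interval $[s_-,s_+]\subset(0,\infty)$. An affine $p$ is extended affinely.

Let $\Theta=\mathbb R\times\mathbb R^k_+$. For $\theta=(\lambda,\pi)$, where $\lambda$ stands for the product price, define
$$\varphi_i(z)=(z,-q_i(z)),\qquad f_i(z;\theta,s)=\langle\theta,\varphi_i(z)\rangle-c_i(z)-\tfrac s2z^2,\qquad g_i(\theta,s)=\max_{z\in A_i}f_i(z;\theta,s),$$
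$$\Psi(\theta)=\langle\pi,\Xi\rangle-\int_0^\lambda p^{-1}(t)\,dt,$$
$$L(y,\theta,s)=\Psi(\theta)+\sum_if_i(y_i;\theta,s),\qquad G(\theta,s)=\Psi(\theta)+\sum_ig_i(\theta,s).$$
Both $L$ and $G$ are convex in $\theta$. The gradient of $L$ in $\theta$ is the excess supply
$$E(y,\theta)=\Big(\sum_iy_i-p^{-1}(\lambda),\ \Xi-Q(y)\Big).$$
Hence conditions (2) together with $\lambda=p(T)$ are equivalent to
$$\theta\in\Theta,\qquad\langle E(y,\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta.\tag{3}$$

**Definition 2** A vector $\theta^0=(p(\tau),\pi^0)\in\Theta$ is a *relaxed equilibrium* if it minimizes $G(\cdot,\sigma)$ over $\Theta$, where $\sigma=-p'(\tau)$.

Let $Y_i$ be the set of maximizers of $f_i(\cdot;\theta^0,\sigma)$. By Proposition 1(i), $\theta^0$ is a relaxed equilibrium exactly when there are $w_i\in\operatorname{conv}\varphi_i(Y_i)$ with
$$\Big\langle\nabla\Psi(\theta^0)+\sum_iw_i,\ \theta-\theta^0\Big\rangle\ge0\quad\text{for all }\theta\in\Theta.\tag{4}$$
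In other words, the markets clear if the firms may use convex combinations of their maximizers.

**Lemma 1** *Under B1, B2 and B4 a relaxed equilibrium exists.*

*Proof* The function $G$ is continuous, $G(\theta,s)\ge L(\tilde y,\theta,s)$, and $\Psi$ is strongly convex in $\lambda$. By B4, $G(\cdot,s)$ is therefore coercive on $\Theta$, uniformly in $s\in[s_-,s_+]$. Its minimizers exist, are uniformly bounded, and share one first component $\lambda(s)$, which is consequently continuous in $s$. The continuous map $s\mapsto-p'(p^{-1}(\lambda(s)))$ of $[s_-,s_+]$ into itself has a fixed point $\sigma$. Any minimizer of $G(\cdot,\sigma)$ is a relaxed equilibrium. ∎

**Lemma 2** *Let $y$ have total $T$, and let $\theta=(p(T),\pi)$ and $s=-p'(T)$. If firm $i$ replaces $y_i$ by $z=y_i+\delta\in A_i$, its profit changes by*
$$f_i(z;\theta,s)-f_i(y_i;\theta,s)-\tfrac s2\delta^2+z\,[\,p(T+\delta)-p(T)-p'(T)\delta\,].\tag{5}$$

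*Proof* The change in profit minus the change in $f_i$ equals $z[p(T+\delta)-p(T)]+s(y_i\delta+\delta^2/2)$. Substitute $y_i=z-\delta$. ∎

## 3 Existence of CNW equilibria

Assume B1–B3 and fix a relaxed equilibrium $\theta^0=(p(\tau),\pi^0)$ with $\sigma=-p'(\tau)$. Split the firms into two groups $C$ and $N$, and choose a symmetric positive definite matrix $M$ of order $k+1$. Put
$$D=\max_{i\in N}(b_i-a_i),\qquad r=D\sqrt{(k+1)\sigma/2},\qquad U=\{\theta\in\Theta\mid\|\theta-\theta^0\|\le2r\},$$
with $D=0$ if $N=\emptyset$.

A *mode* of firm $i$ is a compact interval in $A_i$, possibly a single point, on which $q_i$ is Lipschitz and $c_i+\langle\pi,q_i\rangle$ is convex for every $(\lambda,\pi)\in U$. Our two local hypotheses are as follows.

- **H1:** For $j\in C$, the set $A_j$ is a mode. For $i\in N$, a partition of $A_i$ into two or more modes is given.
- **H2:** With $\Gamma(\theta)=\Psi(\theta)+\sum_{j\in C}g_j(\theta,\sigma)$, the function $\Gamma-\frac12\|\cdot\|^2$ is convex on $U$.

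The partitions in H1 may be infinite, and the partition into single points is always admissible. H2 says that $M$ is a lower bound for the price response of the consumers and the firms in $C$. It holds, for instance, if throughout $U$
$$M\preceq\frac{\nu\nu^T}{-p'(p^{-1}(\lambda))}+\sum_j\frac{\varphi_j'(y_j)\varphi_j'(y_j)^T}{c_j''(y_j)+\langle\pi,q_j''(y_j)\rangle+\sigma}.\tag{6}$$
Here $j$ runs over some firms in $C$ with $C^2$ data whose maximizers $y_j=y_j(\theta)$ stay interior. Indeed, the terms on the right are the Hessians of $\Psi$ and of these $g_j$, and the other $g_j$ are convex.

Letting $i$ range over $N$ and $y,z$ over points in *different* modes of $A_i$, define
$$\ell=\sup\frac{\|\varphi_i(z)-\varphi_i(y)\|_*^2}{\sigma(z-y)^2},\qquad d=\inf|z-y| .$$
Finally, put
$$h=\max\Big\{D,\ \max_{(\lambda,\pi)\in U}|p^{-1}(\lambda)-\tau|\Big\},\qquad K=\max_{|T-\tau|\le2h}|p''(T)|,\qquad\eta=\frac{Kh|b|}{\sigma d}.$$
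We set $\eta=0$ if $K=0$, even when $d=0$, and $\eta=\infty$ if $K>0=d$. If $N=\emptyset$, we set $\ell=\eta=0$. The existence condition reads
$$\ell+8\eta\le1.\tag{7}$$

In the next two lemmas we assume H1, H2, (7) and $N\neq\emptyset$. The first one selects a mode for each firm.

**Lemma 3** *There are $y^*\in\prod_iA_i$ and $\theta^*\in U$ with the following properties, where $I_i$ denotes the mode containing $y_i^*$.*

(a) *$\theta^*$ minimizes $F(\theta)=\Gamma(\theta)+\sum_{i\in N}f_i(y_i^*;\theta,\sigma)$ over $U$.*

(b) *For $i\in N$ and $z\in A_i$,*
$$f_i(z;\theta^*,\sigma)-f_i(y_i^*;\theta^*,\sigma)\le\tfrac12\|\varphi_i(z)-\varphi_i(y_i^*)\|_*^2 .$$

(c) *For every $i$, $y_i^*$ maximizes $f_i(\cdot;\theta^*,\sigma)$ over $I_i$.*

(d) $\|\theta^*-\theta^0\|\le r$.

*Proof* For $y_N\in\prod_{i\in N}A_i$ let
$$W(y_N)=\min_{\theta\in U}\Big\{\Gamma(\theta)+\sum_{i\in N}f_i(y_i;\theta,\sigma)\Big\}.$$
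As an infimum of upper semicontinuous functions, $W$ is upper semicontinuous, so it has a maximizer $y_N^*$. Define $\theta^*$ by (a). For $j\in C$ let $y_j^*$ maximize $f_j(\cdot;\theta^*,\sigma)$ over $I_j=A_j$.

For $i\in N$, replacing $y_i^*$ by $z$ adds to $F$ the affine function
$$f_i(z;\theta^*,\sigma)-f_i(y_i^*;\theta^*,\sigma)+\langle\varphi_i(z)-\varphi_i(y_i^*),\theta-\theta^*\rangle .$$
This replacement cannot increase $W$, so (b) follows from H2 and Proposition 1(iv). On $I_i$ the map $\varphi_i$ is Lipschitz and $f_i(\cdot;\theta^*,\sigma)$ is concave. Thus (c) follows from (b) and Proposition 1(v).

To prove (d), take $w_i$ as in (4). By Proposition 1(ii) we may suppose that $w_i\in\varphi_i(Y_i)$ for all but at most $k+1$ firms in $N$. Since $f_i(\cdot;\theta^0,\sigma)$ is strictly concave on each mode, distinct points of $Y_i$ lie in different modes. As $\ell\le1$, the squared $\|\cdot\|_*$-diameter of $\varphi_i(Y_i)$ is at most $\sigma D^2$.

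Choose independent random points $Z_i\in Y_i$, $i\in N$, with $\mathbb E\varphi_i(Z_i)=w_i$ and with at most $k+1$ of them nonconstant. The variance of a random vector is at most half the squared diameter of its range. Hence some realization $y_N^0$ satisfies
$$\|u\|_*^2\le(k+1)\sigma D^2/2=r^2,\qquad\text{where }u=\sum_{i\in N}(\varphi_i(y_i^0)-w_i).$$

By (4), the function
$$F_0(\theta)=\Gamma(\theta)+\sum_{i\in N}\big[g_i(\theta^0,\sigma)+\langle w_i,\theta-\theta^0\rangle\big]$$
attains its minimum over $U$ at $\theta^0$, with value $G(\theta^0,\sigma)$. The function minimized in $W(y_N^0)$ is $F_0+\langle u,\cdot-\theta^0\rangle$. Proposition 1(iv) therefore gives $W(y_N^0)\ge G(\theta^0,\sigma)-r^2/2$, and
$$G(\theta^0,\sigma)\ge F(\theta^0)\ge W(y_N^*)+\tfrac12\|\theta^*-\theta^0\|^2\ge G(\theta^0,\sigma)-\tfrac12r^2+\tfrac12\|\theta^*-\theta^0\|^2 .$$
This is (d). ∎

Next we keep the modes and replace the frozen slope $\sigma$ by the true one.

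**Lemma 4** *There are $\hat y\in\prod_iI_i$ and $\hat\theta\in U$ satisfying (3) such that each $\hat y_i$ maximizes $f_i(\cdot;\hat\theta,\hat s)$ over $I_i$, where $\hat s=-p'(\sum_i\hat y_i)$. Moreover,*
$$|\hat s-\sigma|\le Kh,\qquad\|\hat\theta-\theta^*\|^2+\sigma|\hat y-y^*|^2\le\sigma\eta^2d^2.\tag{8}$$

*Proof* For $\theta\in U$ put $s(\theta)=-p'(p^{-1}(\lambda))$, and let $y_i(\theta)$ be the unique maximizer of $f_i(\cdot;\theta,s(\theta))$ over $I_i$. It depends continuously on $\theta$. By Proposition 1(iii) there is $\hat\theta\in U$ such that, with $\hat y=y(\hat\theta)$,
$$\langle E(\hat y,\hat\theta),\theta-\hat\theta\rangle\ge0\quad\text{for all }\theta\in U.\tag{9}$$
Thus $\hat\theta$ minimizes $L(\hat y,\cdot,\sigma)$ over $U$. Put $\hat s=s(\hat\theta)$ and $\Delta=\hat s-\sigma$, so that $|\Delta|\le Kh$.

For $z=\hat y_i+\delta\in I_i$, strong concavity gives $f_i(z;\hat\theta,\hat s)-f_i(\hat y_i;\hat\theta,\hat s)\le-\hat s\delta^2/2$. Hence
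$$f_i(z;\hat\theta,\sigma)-f_i(\hat y_i;\hat\theta,\sigma)\le-\tfrac\sigma2\delta^2+\Delta\hat y_i\delta\le\frac{\Delta^2\hat y_i^2}{2\sigma}.$$
Since $F(\hat\theta)=L(y',\hat\theta,\sigma)$ for some $y'\in\prod_iI_i$, summation yields
$$F(\hat\theta)\le L(\hat y,\hat\theta,\sigma)+\frac{\Delta^2|b|^2}{2\sigma}.$$
On the other hand, Lemma 3(c) and (9) give
$$F(\theta^*)=L(y^*,\theta^*,\sigma)\ge L(\hat y,\theta^*,\sigma)+\tfrac\sigma2|\hat y-y^*|^2\ge L(\hat y,\hat\theta,\sigma)+\tfrac\sigma2|\hat y-y^*|^2 .$$
By Lemma 3(a) and H2, $F(\hat\theta)\ge F(\theta^*)+\frac12\|\hat\theta-\theta^*\|^2$. These three inequalities and the identity $Kh|b|=\sigma\eta d$ prove (8).

Finally, $\sqrt\sigma\,\eta d\le\sqrt\sigma D/8<r$. By Lemma 3(d), $\|\hat\theta-\theta^0\|<2r$. So $U$ and $\Theta$ coincide near $\hat\theta$, and (9) implies (3). In particular $\hat s=-p'(\sum_i\hat y_i)$. ∎

We can now prove the main result.

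**Theorem 1** *Assume B1–B3, and let $\theta^0$ be a relaxed equilibrium (one exists under B4). If H1 and H2 hold and $\ell+8\eta\le1$, then there is a CNW equilibrium with $(p(T),\pi)\in U$.*

*Proof* If $N\ne\emptyset$, take $\hat y,\hat\theta,\hat s$ from Lemma 4. If $N=\emptyset$, each $Y_j$ is a single point $\hat y_j$, and we take $\hat\theta=\theta^0$ and $\hat s=\sigma$. Then (3) follows from (4). In both cases the markets clear, and it remains to show that the gain (5) at $(\hat y,\hat\theta)$ is never positive.

For $j\in C$, the point $\hat y_j$ maximizes $f_j(\cdot;\hat\theta,\hat s)$ over $A_j$, so the gain is at most $\mathrm{const}\cdot\delta^2$. The profit is concave by B3 and H1, and Proposition 1(v) applies.

Now let $i\in N$ and $z=\hat y_i+\delta\in A_i$. Since $d\le D\le\min\{h,|b|\}$, we have $Kh\le\sigma\eta$ and $K|b|\le\sigma\eta$. The totals before and after the deviation lie within $2h$ of $\tau$. So the last term of (5) is at most $K|b|\delta^2/2$. As $\hat s\ge\sigma-Kh$, the gain is at most
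$$f_i(z;\hat\theta,\hat s)-f_i(\hat y_i;\hat\theta,\hat s)-\tfrac\sigma2(1-2\eta)\delta^2.\tag{10}$$
This is nonpositive if $z\in I_i$.

If $z\notin I_i$, then $\rho=|z-y_i^*|\ge d$. By the optimality of $\hat y_i$ on $I_i$, Lemma 3(b) and (8),
$$\begin{aligned}f_i(z;\hat\theta,\hat s)-f_i(\hat y_i;\hat\theta,\hat s)&\le f_i(z;\hat\theta,\hat s)-f_i(y_i^*;\hat\theta,\hat s)\\&\le\tfrac\sigma2\ell\rho^2+\|\hat\theta-\theta^*\|\sqrt{\ell\sigma}\,\rho+|\hat s-\sigma|\,|b|\,\rho\\&\le\tfrac\sigma2(\ell+4\eta)\rho^2 .\end{aligned}$$
Also $|\delta|\ge\rho-\eta d\ge(1-\eta)\rho$ by (8), and $(1-2\eta)(1-\eta)^2\ge1-4\eta$. Hence (10) is at most $\frac\sigma2(\ell+8\eta-1)\rho^2\le0$. ∎

*Remark 2* Under the assumptions of [12], take $N=\emptyset$. Then $U=\{\theta^0\}$, and H1, H2 and (7) hold trivially. By Remark 1 and Lemma 1, Theorem 1 therefore contains [12, Theorem 1].

For affine demand we have $\eta=0$, so single points may serve as modes and the costs in $N$ may be arbitrary. The following special case makes the condition explicit.

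**Corollary 1** *Let $k=1$, let $p$ be affine with slope $-\sigma<0$, and assume B1 and B4. Let $C$ be a nonempty set of firms with intervals $A_j$, convex quadratic costs and $q_j(z)=\bar qz$, where $\bar q>0$. Put*
$$\mathcal E=\sum_{j\in C}\frac{\sigma}{c_j''+\sigma}.$$
*Let $N$ consist of the other firms, each with at least two feasible outputs. Suppose that, at some relaxed equilibrium, the outputs of the firms in $C$ are at distance at least $2D/\sqrt{\mathcal E}$ from their bounds. If all difference quotients of the functions $q_i$, $i\in N$, lie in*
$$\Big[0,\ \frac{2\mathcal E}{1+\mathcal E}\,\bar q\Big],$$
*then a CNW equilibrium exists.*

*Proof* Let $v=(1,-\bar q)$ and $M=(\nu\nu^T+\mathcal Evv^T)/\sigma$. The vectors $\nu$ and $v$ are orthogonal with respect to $M^{-1}$, with $\|\nu\|_*^2=\sigma$ and $\|v\|_*^2=\sigma/\mathcal E$. On $U$ we thus have $|\langle\theta-\theta^0,v\rangle|\le2\sigma D/\sqrt{\mathcal E}$. The unconstrained maximizers of the functions $f_j$, $j\in C$, therefore stay in $A_j$. So $\Gamma$ is quadratic on $U$ with Hessian $M$, and H2 holds.

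Since $(1,-t\bar q)=(1-t)\nu+tv$,
$$\|(1,-t\bar q)\|_*^2/\sigma=(1-t)^2+t^2/\mathcal E.\tag{11}$$
This is at most $1$ exactly when $0\le t\le2\mathcal E/(1+\mathcal E)$. Apply Theorem 1 with single points as the modes of the firms in $N$. ∎

## 4 CNW equilibria in large markets

In a large market the required price response may come from the nonconvex firms themselves. Start from a market satisfying B1 and B2. Let $\mathcal M_n$ be the market with $n$ copies of each firm, inverse demand $p(T/n)$ and resources $n\Xi$.

In this section $\theta^0=(p(\tau),\pi^0)$ is a competitive price vector with $\pi^0>0$, in the sense of R1 below. We write $\sigma=-p'(\tau)$ and let $Y_i$ be the set of maximizers of $f_i(\cdot;\theta^0,0)$. We impose two nondegeneracy conditions.

- **R1:** The sets $Y_i$ are finite. Exactly one family of probability vectors $\mu_i$ on $Y_i$ satisfies $\sum_i\sum_{y\in Y_i}\mu_i(y)\varphi_i(y)=(\tau,-\Xi)$, and all its weights are positive.
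- **R2:** Each $y\in Y_i$ is smooth or sharp. It is *smooth* if $y\in\operatorname{int}A_i$, the functions $c_i,q_i$ are $C^2$ near $y$, and $H_i(y)=c_i''(y)+\langle\pi^0,q_i''(y)\rangle>0$. It is *sharp* if, for some $\alpha>0$, we have $f_i(z;\theta,0)\le f_i(y;\theta,0)-\alpha|z-y|$ for all $z\in A_i$ near $y$ and all $\theta$ near $\theta^0$.

Put
$$M_0=\frac{\nu\nu^T}\sigma+\sum_i\ \sum_{y\in Y_i\text{ smooth}}\mu_i(y)\frac{\varphi_i'(y)\varphi_i'(y)^T}{H_i(y)} .$$

**Theorem 2** *Assume B1, B2, R1 and R2 with $\pi^0>0$. Suppose that $M_0$ is positive definite and that*
$$(\varphi_i(z)-\varphi_i(y))^TM_0^{-1}(\varphi_i(z)-\varphi_i(y))<\sigma(z-y)^2\tag{12}$$
*for all $i$ and all distinct $y,z\in Y_i$. Then $\mathcal M_n$ has a CNW equilibrium for every sufficiently large $n$.*

*Proof* Let $I_{i,y}=[y-\rho,y+\rho]$ for smooth $y$ and $I_{i,y}=\{y\}$ for sharp $y$. Choose $\varepsilon,\rho>0$ and a closed ball $V\subset\operatorname{int}\Theta$ around $\theta^0$ so small that the following hold.

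- The intervals of firm $i$ are disjoint subsets of $A_i$.
- On the nontrivial intervals, $c_i$ and $q_i$ are $C^2$ and $c_i''+\langle\pi,q_i''\rangle>0$ for $(\lambda,\pi)\in V$.
- For points in different intervals, the ratio of the left to the right side of (12) is bounded by some $\ell_1<(1-\varepsilon)^2$.

Define an auxiliary market $\mathcal M_n'$. For each $y\in Y_i$, *confine* $\lfloor(1-\varepsilon)\mu_i(y)n\rfloor$ copies of firm $i$ to $I_{i,y}$. The other copies are *free* and have the production set $A_i'=\bigcup_yI_{i,y}$. Let $N$ consist of the free copies with more than one interval, and $C$ of all other copies.

*Step 1: an equilibrium of $\mathcal M_n'$.* Let $g_{i,y}(\theta,s)$ be the maximum of $f_i(\cdot;\theta,s)$ over $I_{i,y}$. It is $C^2$ near $(\theta^0,0)$, by the implicit function theorem if $y$ is smooth and trivially if $y$ is sharp. At that point its $\theta$-gradient is $\varphi_i(y)$, and its $\theta$-Hessian is $\varphi_i'(y)\varphi_i'(y)^T/H_i(y)$ or $0$, respectively.

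Let $G_n$ be the function $G$ of $\mathcal M_n'$. Uniformly in $(\theta,s)\in V\times[s_-,s_+]$,
$$\tfrac1nG_n(\theta,s/n)\to\Psi(\theta)+(1-\varepsilon)\sum_{i,y}\mu_i(y)g_{i,y}(\theta,0)+\varepsilon\sum_i\max_yg_{i,y}(\theta,0).$$
By R1, zero is a subgradient of the limit at $\theta^0$. The sum of its first two terms has Hessian $\succeq(1-\varepsilon)M_0$ there. So $\theta^0$ is its unique minimizer.

Take $M=n(1-\varepsilon)^2M_0$. After shrinking $V$, the part of $G_n(\cdot,s/n)$ contributed by $n\Psi$ and the confined copies has Hessian $\succeq M$ on $V$, for all large $n$ and all $s\in[s_-,s_+]$. Hence $G_n(\cdot,s/n)$ has a unique minimizer on $V$. It is continuous in $s$ and tends to $\theta^0$ uniformly in $s$. For large $n$ it is interior to $V$, and so it is a minimizer over $\Theta$. The fixed point argument of Lemma 1 now gives relaxed equilibria $\theta_n^0\to\theta^0$ of $\mathcal M_n'$, whose slopes $\sigma_n$ satisfy $n\sigma_n\to\sigma$.

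The corresponding sets $U$ have Euclidean diameter $O(1/n)$, so they eventually lie in $V$. Thus H1 and H2 hold for large $n$, and so does B3. If $N\neq\emptyset$, then $d$ is a positive constant, $h=O(1)$, $K=O(n^{-2})$ and $|b|=O(n^{1/2})$. Therefore
$$\eta=O(n^{-1/2}),\qquad\limsup_{n\to\infty}\ell\le\ell_1/(1-\varepsilon)^2<1 .$$
For large $n$, Theorem 1 yields CNW equilibria of $\mathcal M_n'$ with price vectors $\theta_n\to\theta^0$.

*Step 2: free copies are optimal in $\mathcal M_n$.* The profit of a copy of firm $i$ differs from $f_i(\cdot;\theta_n,0)$ by a function that is $O(1/n)$ in $C^1[a_i,b_i]$, uniformly over the copies. Its maximizers over $A_i$ therefore approach $Y_i$. For large $n$, those near a smooth point $y$ lie in $I_{i,y}$, and those near a sharp point $y$ equal $y$. So all best replies lie in $A_i'$.

*Step 3: confined copies are optimal in $\mathcal M_n$.* Let $s_n$ be the absolute slope of demand at the equilibrium. By Lemma 2 and Proposition 1(v), every copy of firm $i$ producing in $I_{i,y}$ produces the unique maximizer of $f_i(\cdot;\theta_n,s_n)$ on that interval. This common output tends to $y$.

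For large $n$ the resource prices are positive, so all resources are exhausted. By the uniqueness in R1, the fraction of copies producing in $I_{i,y}$ tends to $\mu_i(y)>(1-\varepsilon)\mu_i(y)$. Hence, for large $n$, each confined copy has the same output as some free copy of the same firm. The two face the same problem in $\mathcal M_n$, and Step 2 applies. ∎

*Example 1* Consider a single type of firm, with
$$A=[0,2],\quad c(z)=\tfrac14z^2,\quad q(z)=z^{3/4},\quad p(T)=\frac{15}{16T+4},\quad\Xi=\tfrac12 .$$
Take $\tau=\frac12$ and $\theta^0=(\frac54,1)$, so that $\sigma=\frac53$. By the arithmetic-geometric mean inequality, $\frac54z-\frac14z^2-z^{3/4}\le0$, with equality only at $0$ and $1$. The point $0$ is sharp, the point $1$ is smooth with $H=\frac5{16}$, and both weights equal $\frac12$.

Formula (11) applies with $\bar q=\frac34$, $t=\frac43$ and $\mathcal E=\sigma\mu(1)/H=\frac83$. It gives the value $\frac79<1$. So all large replicas have a CNW equilibrium, although every firm has a strictly concave technology.

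## 5 Sharpness of the existence condition

Condition (7) is sufficient, and we do not claim that it is necessary in each individual market. However, its right-hand side cannot be increased, and the upper bound in Corollary 1 is optimal for every $\mathcal E$.

**Proposition 2** *Let $\mathcal E,t>0$ satisfy $(1-t)^2+t^2/\mathcal E>1$. There is a market without a CNW equilibrium that satisfies all assumptions of Corollary 1 with this $\mathcal E$, except that the only difference quotient equals $t\bar q$. In this market H1 and H2 hold, $\eta=0$ and $\ell=(1-t)^2+t^2/\mathcal E$.*

*Proof* Choose an integer $n$ and $\gamma\ge0$ with $\mathcal E=n/(1+\gamma)$. Fix $R>\max\{2/\sqrt{\mathcal E},t\}$ and $\pi^0>|t/\mathcal E+t-1|$. For $X>R$ put
$$\lambda^0=\pi^0+(1+\gamma)X,\quad\tau=nX+\tfrac12,\quad p(T)=\lambda^0-(T-\tau),\quad\Xi=nX+\tfrac t2 .$$
The group $C$ has $n$ firms with $A_j=[X-R,X+R]$, $c_j(z)=\gamma z^2/2$ and $q_j(z)=z$. One more firm has $A_0=\{0,1\}$, $q_0(z)=tz$ and $c_0(z)=\kappa z$, where $\kappa=\lambda^0-t\pi^0-\frac12$. For large $X$, both $\kappa$ and $p|_{\mathcal T}$ are positive.

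By (4), $(\lambda^0,\pi^0)$ is a relaxed equilibrium, with outputs $X$ in $C$ and equal weights on $0$ and $1$. The claims about the hypotheses follow as in Corollary 1.

Suppose that firm $0$ produces $y$ in a CNW equilibrium. By their first-order conditions, all firms in $C$ produce the projection $\xi$ of $(p(T)-\pi)/(1+\gamma)$ onto $A_j$. Feasibility means that $\xi\le\xi(y):=X-t(y-\frac12)/n$, and $\xi(y)$ is interior to $A_j$. With $T(y)=y+n\xi(y)$ we have
$$\pi(y):=p(T(y))-(1+\gamma)\xi(y)=\pi^0+(t/\mathcal E+t-1)(y-\tfrac12)>0 .$$
Since $T\le T(y)$, the price $\pi=0$ would force $\xi>\xi(y)$. Hence $\pi>0$, $\xi=\xi(y)$ and $\pi=\pi(y)$. It follows that
$$p(T)-t\pi-\kappa=\tfrac12-\ell\,(y-\tfrac12).$$
For both $y=0$ and $y=1$, firm $0$ gains $(\ell-1)/2>0$ by switching to its other output. This is a contradiction. ∎

Our last result shows that arbitrary costs cannot be admitted when demand is curved. In particular, $d$ cannot be replaced by $D$ in the definition of $\eta$, whatever constant is used in place of $8$.

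**Proposition 3** *Let $p$ be $C^2$ near $T_0>0$, with $p(T_0)>0$, $p'(T_0)<0$ and $p''(T_0)\ne0$, and let $\varepsilon>0$. There is a market with this inverse demand, one resource and linear technologies that has no CNW equilibrium, although B1–B4, H1 and H2 hold with*
$$\ell\le\varepsilon,\qquad\frac{Kh|b|}{\sigma D}\le\varepsilon .$$

*Proof* We choose, in this order, a small $\gamma$ with the sign of $p''(T_0)$, a small $\beta>0$, a large integer $n$ and a small $\rho\in(0,\beta/3)$. Put $X=T_0-2\beta$, $\kappa=p(T_0)/2$ and $\Xi=X+(2-\gamma)\beta$.

The group $C$ has $n$ firms with
$$A_j=[(X-\beta)/n,(X+\beta)/n],\qquad c_j(z)=\kappa z,\qquad q_j(z)=z .$$
The group $N=\{1,2\}$ has $A_1=A_2=[\beta-\rho,\beta+\rho]$, $q_1(z)=(1-\gamma)z$ and $q_2(z)=z$, with single points as modes. Its costs are defined below. Assumptions B2–B4 hold, and $p(T)+zp'(T)>\kappa$ for all $T\in\mathcal T$ and $z\in A_j$, $j\in C$.

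Consider an equilibrium, and write $y_i=\beta+u_i$ for $i=1,2$. Every firm in $C$ produces the projection of $(p(T)-\kappa-\pi)/(-p'(T))$ onto $A_j$. If $\pi=0$, this is the upper bound, which violates the resource constraint. So $\pi>0$ and the resource is exhausted. The common output $\xi$ in $C$ is then interior, and
$$\xi=\frac{X-(1-\gamma)u_1-u_2}n,\qquad T=T_0+\gamma u_1,\qquad\pi=p(T)+\xi p'(T)-\kappa.\tag{13}$$
Net of resource payments, the marginal revenues of firms 1 and 2 are
$$m_1(u)=\gamma p(T)+(1-\gamma)\kappa+(\beta+u_1-(1-\gamma)\xi)\,p'(T),\qquad m_2(u)=\kappa+(\beta+u_2-\xi)\,p'(T).$$
Therefore
$$\frac{\partial m_1}{\partial u_2}=\frac{(1-\gamma)p'(T)}n,\qquad\frac{\partial m_2}{\partial u_1}=\frac{(1-\gamma)p'(T)}n+\gamma(\beta+u_2-\xi)\,p''(T).$$
For large $n$ and small $\rho$ there is $\alpha>0$ with $\partial m_1/\partial u_2\le-\alpha$ and $\partial m_2/\partial u_1\ge\alpha$ on $[-\rho,\rho]^2$. Put $\zeta=\alpha\rho/2$ and define Lipschitz costs by
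$$c_1'(\beta+u_1)=m_1(u_1,0)-\zeta\operatorname{sign}u_1,\qquad c_2'(\beta+u_2)=m_2(0,u_2)-\zeta\operatorname{sign}u_2 .$$
These derivatives are close to $\kappa$, so the costs are increasing.

Each profit has a convex kink at $\beta$, so $u_1u_2\ne0$ in equilibrium. The marginal profit of firm $i$ is then $\zeta\operatorname{sign}u_i+\omega_i$, where
$$\omega_1=m_1(u)-m_1(u_1,0),\qquad\omega_2=m_2(u)-m_2(0,u_2).$$
Here $\omega_1$ has the sign of $-u_2$ and $|\omega_1|\ge\alpha|u_2|$, while $\omega_2$ has the sign of $u_1$ and $|\omega_2|\ge\alpha|u_1|$.

If $u_1u_2>0$, the marginal profit of firm 2 has the sign of $u_2$, which forces $|u_2|=\rho$. But then $|\omega_1|>\zeta$, and firm 1 gains by moving towards $\beta$. If $u_1u_2<0$, the same argument applies with the firms interchanged. So no equilibrium exists.

It remains to verify H2 and the two bounds. By (4), every relaxed equilibrium also satisfies (13), with mean outputs in place of $y_1$ and $y_2$. Let $\sigma_0=-p'(T_0)$, $v=(1,-1)$ and $M=(\nu\nu^T+nvv^T)/(2\sigma_0)$. As $\rho\to0$, the set $U$ shrinks to the price vector given by (13) at $u=0$, and the right-hand side of (6) tends to $2M$. So H2 holds for small $\rho$.

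The computation leading to (11) gives, for small $\rho$,
$$\ell\le3(\gamma^2+4/n),\qquad h\le3D .$$
Moreover, $K$ stays bounded and $|b|^2\le4\beta^2+T_0^2/n$. Both required bounds therefore hold when $|\gamma|$ and $\beta$ are small and $n$ is large. ∎
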